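# On the Sample Complexity of Weakly Learning Monomials

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many examples are needed to predict an unknown Boolean monomial slightly better than a coin does, under an unknown distribution. Strong learning of monomials over $n$ variables takes $\Theta(n)$ examples. We give an efficient weak learning algorithm that uses $O(n^{2/3})$ examples, and we prove that $n^{2/3-o(1)}$ examples are necessary, even with randomized hypotheses. The lower bound holds for every fixed failure probability below $1/2$. For every fixed failure probability above $1/2$, no examples are needed at all. We also find the beginning of the learning curve: the best expected advantage obtainable from $m\le n$ examples is $\Theta(m^2/n^2)$, and an advantage $\gamma\ge n^{-2/3}$ can be obtained reliably from $\Theta(n\sqrt\gamma)$ examples and no fewer. Finally, we show that the slightly larger class of decision lists requires $n^{1-o(1)}$ examples.

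## 1 Introduction

This paper concerns the number of examples needed to weakly learn *monomials*, that is, conjunctions of literals over $n$ Boolean variables. The examples come from an arbitrary unknown distribution, and the hypothesis has only to be correct with probability $\frac12+\frac1{p(n)}$ for some polynomial $p$. Goldman, Kearns and Schapire [10] began the study of sample size in this model. With randomized hypotheses allowed, they found two kinds of behavior among classes of Vapnik-Chervonenkis dimension $\Theta(n)$: symmetric functions need $\Theta(1)$ examples, and parity functions need $\Theta(n)$. We ask where monomials belong.

There are three reasons for asking. First, monomials have been the basic example of a learnable class since Valiant [16]. Yet to our knowledge neither extreme has been ruled out for them.

Second, monomials escape both techniques of [10]. The algorithms given there label one region with certainty and guess elsewhere, but for monomials the region of certainty can have negligible weight. The lower bounds given there for randomized hypotheses use the uniform distribution, under which almost every monomial is almost constant.

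Third, the question isolates the role of the failure probability $\delta$. In strong learning one reduces $\delta$ by testing several hypotheses on fresh data [11]. Testing for a small advantage can take more data than strong learning does, so it is unclear whether a weak learner can be made reliable cheaply.

Our results are as follows. Say that a hypothesis has *advantage* $\gamma$ if its accuracy is $(1+\gamma)/2$. For every fixed $\delta<1/2$, the number of examples needed to obtain advantage $\gamma$ for monomials is

$$
\begin{cases}
\text{between } n^{2/3-o(1)} \text{ and } O(n^{2/3}) & \text{if } \exp(-n^{o(1)})\le\gamma\le n^{-2/3},\\[2pt]
\Theta(n\sqrt\gamma) & \text{if } n^{-2/3}\le\gamma\le 1/2 .
\end{cases}
$$

Thus monomials belong to neither extreme. Asking for less advantage saves examples until $\gamma$ reaches $n^{-2/3}$, and below that point the exponent stays at $2/3$. The upper bounds are achieved in polynomial time with deterministic hypotheses. The lower bounds allow unlimited time and randomized hypotheses.

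We also show that an algorithm that sees no examples can obtain an inverse polynomial advantage with probability $\frac12-\frac1n$. So raising the probability of success from 49% to 51% costs $n^{2/3-o(1)}$ examples.

Finally, we show that decision lists need $n^{1-o(1)}$ examples for any constant probability of success. Symmetric functions, monomials and decision lists therefore have the same strong sample complexity but three different weak exponents: $0$, $2/3$ and $1$.

## 2 Definitions

A *concept* is a function $c:\{0,1\}^n\to\{-1,1\}$. The learner receives independent examples $(x,c(x))$, with $x$ drawn from an unknown distribution $D$. We identify a randomized hypothesis with its expected output $h:\{0,1\}^n\to[-1,1]$. It is *deterministic* if it takes only the values $\pm1$. Its advantage is

$$\mathrm{adv}(h)=\mathrm E_{x\sim D}[h(x)c(x)].$$

An algorithm *obtains advantage $\gamma$ with confidence $1-\delta$* if, for every target in the class and every $D$, its output has advantage at least $\gamma$ with probability at least $1-\delta$. It *weakly learns* the class if this holds with $\gamma=1/p(n)$ for some polynomial $p$.

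Negating the label turns a monomial into a disjunction of literals, so we work with disjunctions throughout. The literals of the target are called *relevant*. Our lower bounds use only unnegated variables.

The *distance* between two probability laws is total variation distance, and $|\cdot|$ is the Euclidean norm. We use the following two published results. The second builds on work of Kane and of O'Donnell, Servedio and Tan.

**Lemma 1 (Efron-Stein inequality [15])** *Let $X$ be a function of $m$ independent random variables, and let $X_j$ be any function of all of them but the $j$th. Then $\mathrm{Var}[X]\le\sum_j\mathrm E[(X-X_j)^2]$.*

**Lemma 2 (Kelley and Meka [13, Lemma 1.6])** *Let $f$ be a real polynomial of degree at most $d$ in any number of variables, and let $\|\nabla^kf\|^2$ be the sum of the squares of its partial derivatives of order $k$. If $z$ is a standard Gaussian vector, then with probability at least $1-\beta$,*

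$$\|\nabla^kf(z)\|\le O(d^3/\beta)\,\|\nabla^{k-1}f(z)\|\qquad\text{for all }1\le k\le d .$$

## 3 Previous Work

The best upper bound we know of for weakly learning monomials is the $O(n)$ bound for strong learning [5, 16]. The lower bounds we know of come from a shattered set. They are $\Omega(\sqrt n)$ for deterministic hypotheses [10], and the elementary $\Omega(\gamma n)$, which is vacuous for small $\gamma$. The $O(d^{2/3})$ upper bound in [10] concerns distributions supported on $d$ points and does not apply here.

Helmbold and Warmuth [12] give general weak learning algorithms that need succeed only with small probability. Weak learning under a fixed distribution has been studied for monotone functions [4] and convex sets [8]. Chen and Xie [7] show that distribution-free *testing* of conjunctions takes about $n^{1/3}$ queries, but a tester has membership queries and outputs no hypothesis.

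We borrow several ideas. Our algorithm first deletes literals using negative examples, and then concentrates on instances with few remaining literals. This step appears in work on agnostic learning of disjunctions [1, 6, 9], where the concern is running time or approximation ratio. Hiding rare informative items behind frequent uninformative ones is familiar from lower bounds for distribution testing [2]. Our bound for decision lists combines a theorem of Beigel [3] with a hiding argument in the spirit of Sherstov's pattern matrices [14].

## 4 A Simple Bound

We first show that the problem is trivial when the learner may fail slightly more than half the time.

**Theorem 3** *Using no examples, an algorithm can obtain advantage $1/(9n^3)$ for monomials with confidence $\frac12-\frac1n$.*

**Proof:** Let $e_1,\dots,e_{2n}$ be the indicator functions of the literals, let $e_0=1$, and put $\mu_i=\mathrm E[c(x)e_i(x)]$. If $\Pr[c(x)=1]\le1/3$, then $|\mu_0|\ge1/3$. Otherwise some relevant literal has $\mu_i\ge1/(6n)$.

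Output $h=\frac1{2n+1}\sum_i\sigma_ie_i$, where the $\sigma_i$ are independent and uniform in $[-1,1]$. The sum $\sum_i\sigma_i\mu_i$ is symmetric and has density at most $3n$. It therefore exceeds $1/(3n^2)$ with probability at least $\frac12-\frac1n$. ∎

## 5 Weak Learning from a Sublinear Sample

We now give the algorithm. It first runs Valiant's elimination procedure on a small sample. Each surviving literal then votes for the average label with which it appears in a second sample.

**Theorem 4** *There are absolute constants $a,A>0$ such that the following can be done in polynomial time for monomials, whenever $1\le m\le n$ and $0<\delta\le1$. Put $\gamma=a\delta m^2/n^2$.*

1. *From $2m$ examples, one can obtain a randomized hypothesis of expected advantage at least $\gamma$.*
2. *If $m\ge A(n/\delta)^{2/3}$, then from $3m$ examples one can obtain a deterministic hypothesis of advantage at least $\gamma/2$ with confidence $1-\delta$.*

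**Proof:** Identify an instance with the set of literals it satisfies, and let $k=\lceil128n/(\delta m)\rceil$. Draw $m$ examples, and let $R$ be the set of literals that occur in none of the negative ones. Every relevant literal is in $R$. Using two new symbols $*$ and $\infty$, define the set of *features* of $x$ by

$$\phi(x)=\begin{cases}\{*\}\cup(x\cap R)&\text{if }|x\cap R|\le k,\\ \{*,\infty\}&\text{otherwise.}\end{cases}$$

Draw $m$ more examples. Let $\bar y_i$ be the average label of those having feature $i$, with $\bar y_i=0$ if there are none. The randomized hypothesis is

$$h(x)=\frac1{k+1}\sum_{i\in\phi(x)}\bar y_i .$$

Let $q_i=\Pr[i\in x,\ c(x)=-1]$. Then

$$\mathrm E\sum_{i\in R}q_i=\sum_iq_i(1-q_i)^m\le\frac{2n}m .$$

Call $R$ *good* if $\Pr[\infty\in\phi(x),\ c(x)=-1]\le1/16$. This probability is at most $\frac1k\sum_{i\in R}q_i$. By Markov's inequality, $R$ is good with probability at least $1-\delta/4$.

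Now fix $R$. Let $p_i=\Pr[i\in\phi(x)]$ and $\mu_i=\mathrm E[c(x)\mathbf 1(i\in\phi(x))]$, and ignore features with $p_i=0$. Put $X=\sum_i\mu_i\bar y_i=(k+1)\,\mathrm{adv}(h)$. Its mean is

$$M=\sum_i\frac{\mu_i^2}{p_i}\bigl(1-(1-p_i)^m\bigr).\tag{1}$$

**Lemma 5** *If $R$ is good, then $M\ge m/(256n)$.*

**Proof:** The $i$th term of (1) is at least $\mu_i^2$. If $\Pr[c(x)=1]\le3/8$, then $|\mu_*|\ge1/4$. If $\Pr[\infty\in\phi(x),\ c(x)=1]\ge1/8$, then $\mu_\infty\ge1/16$. In either case $M\ge1/256$.

Otherwise $\sum p_i\ge1/4$, where the sum is over the relevant literals, and each of these has $\mu_i=p_i$. Those with $p_i\ge1/(16n)$ contribute at least $1/8$ to the sum, and for them $1-(1-p_i)^m\ge m/(32n)$. ∎

Since $M\ge0$ always and $k+1\le130n/(\delta m)$, part 1 follows with $a=10^{-5}$. For part 2 we bound the variance in terms of the mean.

**Lemma 6** $\mathrm{Var}[X]\le8(k+1)M/m$.

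**Proof:** Let $X_j$ be the value of $X$ when the $j$th example $x_j$ of the second sample is omitted. Let $S_i$ count the other $m-1$ examples having feature $i$. Restoring $x_j$ changes $\bar y_i$ only if $i\in\phi(x_j)$, and then by at most $2/(S_i+1)$. By the Cauchy-Schwarz inequality,

$$\mathrm E[(X-X_j)^2]\le(k+1)\sum_ip_i\mu_i^2\,\mathrm E\!\left[\frac8{(S_i+1)(S_i+2)}\right].$$

Summing the binomial series gives

$$\mathrm E\!\left[\frac1{(S_i+1)(S_i+2)}\right]=\frac{\Pr[\mathrm{Bin}(m+1,p_i)\ge2]}{m(m+1)p_i^2}\le\frac{1-(1-p_i)^m}{m^2p_i^2}.$$

Now apply Lemma 1 and compare with (1). ∎

For good $R$, Chebyshev's inequality gives

$$\Pr[X<M/2]\le\frac{32(k+1)}{mM}=O\!\left(\frac{n^2}{\delta m^3}\right),$$

which is at most $\delta/4$ when $A$ is large. Hence $\mathrm{adv}(h)\ge\gamma$ with probability at least $1-\delta/2$.

It remains to round $h$. Draw $m$ further examples, and let $H$ give these instances their observed labels. For every other $x$, fix a value $H(x)=\pm1$ with mean $h(x)$, pairwise independently. This can be done efficiently. Each $(1+h(x))/2$ is a multiple of $1/Q$, where $Q=2(k+1)\,m!$, and a random affine function of the bits of $x$ modulo $Q$ has uniform, pairwise independent values.

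Let $e(x)=(1-h(x)c(x))/2$. The expected error of $H$ is smaller than the error of $h$ by

$$\Gamma=\sum_xD(x)e(x)\bigl(1-(1-D(x))^m\bigr)\ge m\sum_xD(x)^2e(x)(1-D(x))^m .$$

The events $H(x)\ne c(x)$ have nonpositive covariances, so the error of $H$ has variance at most $\Gamma/m$. It therefore exceeds the error of $h$ by more than $\gamma/4$ with probability at most

$$\frac{\Gamma/m}{(\Gamma+\gamma/4)^2}\le\frac1{m\gamma}.$$

This is at most $\delta/2$ when $A$ is large. ∎

## 6 The Learning Curve Begins Quadratically

Under the uniform distribution on a shattered set, $m$ examples give advantage about $m/n$. We now show that other distributions are harder, and that the rate in Theorem 4 is optimal.

**Theorem 7** *For $1\le m\le n$ there is a random choice of a monotone disjunction and a distribution under which every algorithm using $m$ examples has*

$$\mathrm E[\mathrm{adv}(h)]=O\!\left(\frac{m^2}{n^2}\right)\qquad\text{and}\qquad\mathrm E[\mathrm{adv}(h)^2]=O\!\left(\frac{m^4}{n^4}+\frac m{n^2}\right).$$

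**Proof:** We may assume $m\le n/8$. Let $V=\lfloor n/(8m)\rfloor$, and fix $m$ disjoint groups of $8V$ variables. In each group, assign the following roles by an independent uniformly random permutation:

- $V$ variables are relevant.
- $V$ variables are *mirror* variables.
- For each integer $1\le\ell\le\sqrt V$, there is a cycle of $2B_\ell$ variables, where $B_\ell=\lceil V/\ell^2\rceil$.

The cycles use at most $6V$ variables. The target is the disjunction of all the relevant variables.

To draw an example, choose a group and a label uniformly. Set one *private* variable of the group to 1. This is a uniformly random relevant variable if the label is positive, and a uniformly random mirror variable otherwise. Then *use* each cycle of the group independently with probability $1/2$, by setting a uniformly random arc of $B_\ell$ consecutive variables to 1. All other variables are 0.

**Lemma 8** *Consider $t$ examples from one group, with the roles unknown. For any two choices of their labels, the joint laws of the instances are at distance at most $\epsilon_t=O(5^t/V^2)$.*

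**Proof:** For nonempty $S\subseteq\{1,\dots,t\}$, let $N_S$ count the variables equal to 1 in exactly the examples in $S$. Given the vector $N=(N_S)$, all arrangements of the variables are equally likely. So it suffices to compare the laws of $N$.

Write $N=N'+N''$, where $N'$ counts cycle variables and $N''$ counts private variables. These are independent, and the law of $N'$ does not depend on the labels. Writing $e_S$ for the unit vectors, we compare $N$ with $N'+\sum_je_{\{j\}}$.

The two are equal unless some pair of examples shares its private variable. Two or more pairs do so with probability at most $t^4/V^2$. A given pair $\{j,k\}$ is the only one to do so with probability at most $1/V$, and then the two vectors differ by

$$\Delta=e_{\{j,k\}}-e_{\{j\}}-e_{\{k\}}.$$

We therefore bound the distance between $N'$ and $N'+\Delta$. Condition on which examples use which cycles, and let $\ell$ be the first cycle used by $j$ and $k$ and by no other example. It contributes $B_\ell(e_{\{j\}}+e_{\{k\}})+W\Delta$, where $W$ is the overlap of two random arcs. The values $0$ and $B_\ell$ of $W$ have probability $1/(2B_\ell)$ each, and the values in between have probability $1/B_\ell$. So $W$ and $W+1$ are at distance at most $1/B_\ell\le\ell^2/V$.

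If we imagine the list of cycles continued forever, the bound $\ell^2/V$ remains valid, since it exceeds 1 for $\ell>\sqrt V$. Then $\ell$ is geometric with parameter $2^{-t}$, so $\mathrm E[\ell^2]\le2\cdot4^t$. Altogether, $N$ is within $(t^24^t+t^4)/V^2$ of a law that does not depend on the labels. ∎

Write $\mathrm{adv}(h)=\frac1m\sum_gX_g$, where $X_g$ is the advantage of $h$ on group $g$. Condition on the numbers $t_g$ of examples in the groups. Let $\beta_g\in[0,1]$ be the largest conditional mean of $X_g$ that any hypothesis can have, given the examples in group $g$. Lemma 8, applied to these examples and one test example, gives $\mathrm E[\beta_g]\le\epsilon_{t_g+1}$. With two test examples $(x,y)$ and $(x',y')$ from the group, it gives

$$\mathrm E[X_g^2]=\mathrm E[h(x)h(x')yy']\le\epsilon_{t_g+2}.$$

The $\beta_g$ are independent, and the $X_g$ are independent given the sample and $h$. With $\bar\epsilon=\frac1m\sum_g\epsilon_{t_g+2}$, it follows that

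$$\mathrm E[\mathrm{adv}(h)]\le\bar\epsilon\qquad\text{and}\qquad\mathrm E[\mathrm{adv}(h)^2]\le\bar\epsilon^{\,2}+2\bar\epsilon/m .$$

Finally, $t_g$ is $\mathrm{Bin}(m,1/m)$, so $\mathrm E[25^{t_g}]\le e^{24}$. Hence $\mathrm E[\bar\epsilon^{\,2}]=O(V^{-4})=O(m^4/n^4)$, and both bounds follow. ∎

## 7 The Exponent 2/3 Is Optimal

Theorem 7 leaves open whether a much smaller advantage, say $n^{-100}$, can be obtained reliably from few examples. We now show that it cannot.

The idea is as follows. With about $m$ groups, we can give each group a random bias of size a little below $1/\sqrt m$ without noticeably changing the sample. For a hypothesis spread over all the groups, these biases move the advantage by about $1/m$ in a random direction. This outweighs $m^2/n^2$ when $m\ll n^{2/3}$. The work lies in handling every hypothesis, including those designed to cancel the biases.

**Theorem 9** *Let $0<\gamma<1$, $t=\lceil\sqrt{\log_2n}\,\rceil$ and $L=\max\{4^t,\lceil\ln(1/\gamma)\rceil\}$. Suppose $1\le m\le n^{2/3}/L^{100}$. Then for every algorithm using $m$ examples there are a monotone disjunction and a distribution for which*

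$$\Pr[\mathrm{adv}(h)\ge\gamma]\le\tfrac12+o(1).$$

*The term $o(1)$ tends to zero with $n$, uniformly in $m$ and $\gamma$.*

**Proof:** We choose the target and the distribution at random and bound the average probability of success. Assume $n$ is large. Then $2^t\le\sqrt L$, $\ n\le2^{t^2}\le e^L$ and $\gamma\ge e^{-L}$.

Fix $G=mL$ disjoint groups of $V=\lfloor n/G\rfloor$ variables. The assumption on $m$ gives $V\ge\sqrt m\,L^{148}$. Set

$$\tau=L^{-15},\quad\rho=L^{-17},\quad\kappa=L^{-50},\quad b=\frac1{L\sqrt m},\quad\lambda=\frac{L^2}{\kappa V}\le\frac{L^{-96}}{\sqrt m},\quad r=3L+2 .$$

Call a random vector *smooth* if its coordinates are independent with density $\cos^2(\pi s/2)$ on $[-1,1]$. Each coordinate has mean 0 and variance greater than $1/8$. If $\omega$ is smooth and $u$ is fixed, then

$$\text{the distance between the laws of }\omega\text{ and }\omega+u\text{ is at most }2|u|.\tag{2}$$

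Indeed, the derivative in direction $u$ of the square root of the density has $L^2$ norm $\frac\pi2|u|$. Total variation distance is at most the $L^2$ distance between the square roots of the densities.

*The construction.* Each group $g$ gets an independent *bias* $\eta_g\in\mathbb R^{2L}$, equal to $b$ times a smooth vector. To draw an example, choose a group $g$, a label $y$ and a vector $a\in\{-1,1\}^L$ uniformly, and choose a smooth $\omega\in\mathbb R^{2L}$. Put

$$v=\omega+y\eta_g\qquad\text{and}\qquad\xi=(\rho,\ \rho a,\ \rho v,\ \lambda y)\in\mathbb R^r .$$

Then $v\in[-2,2]^{2L}$ and $|\xi|\le\tau/L$.

Each variable $i$ has a hidden vector $w_i\in\mathbb R^r$. These vectors are chosen once, independently of each other and of $\eta$, according to the following table.

| type | probability | the vector $w_i$ |
|---|---|---|
| relevant | $\kappa$ | $\langle w_i,\xi\rangle=\lambda-1+\lambda y$ |
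| mirror | $\kappa$ | $\langle w_i,\xi\rangle=\lambda-1-\lambda y$ |
| marker $\ell$, for $1\le\ell\le L$ | $\kappa/L$ each | $\langle w_i,\xi\rangle=(1-2/L)a_\ell+v_\ell/L$ |
| ordinary | $1-3\kappa$ | standard Gaussian |

The first three types are called *special*, and they have $|w_i|\le2/\rho$. We write $\theta_i$ for the block of $w_i$ that multiplies $\rho v$, and $\zeta_i$ for the last coordinate of $w_i$.

Let $s_i=\langle w_i,\xi\rangle$, clipped to $[-\tau,\tau]$ if $i$ is ordinary. In all cases $s_i\in[-1,1]$. The variables of group $g$ are set to 1 independently with probabilities $(1+s_i)/2$, and all other variables are 0. Let $P$ be the resulting law of $(x,y)$.

The target is the disjunction of the relevant variables. A relevant variable is never 1 when $y=-1$, and it is 1 with probability $\lambda$ when $y=1$. So the expected $P$-probability that $y\ne c(x)$ is at most $(1-\kappa\lambda)^V\le e^{-L^2}$. Let $D$ be the law of $x$ under $P$ given $y=c(x)$. At a cost of $me^{-L^2}=o(1)$ in probability, we may draw the sample from $P$.

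*The advantage as a polynomial.* Restrict $h$ to the instances supported on group $g$, write their bits as $\pm1$, and let $h_g$ be the multilinear extension. It satisfies $|h_g(s)|\le\prod_i\max(1,|s_i|)$. Define

$$F_h(w,\eta)=\mathrm E_{g,y,a,\omega}\bigl[y\,h_g\bigl((\langle w_i,\xi\rangle)_{i\in g}\bigr)\bigr].$$

This is affine in each $w_i$, and it differs from $\mathrm E_P[yh(x)]$ only through the clipping. For an ordinary variable and any $\xi$, the unclipped value $s$ satisfies $\mathrm E[(1+|s|)\mathbf 1(|s|>\tau)]\le q$, where $q=3e^{-L^2/2}$. Summing over the variable that is clipped gives

$$\mathrm E\Bigl[\sup_h|\mathrm{adv}(h)-F_h(w,\eta)|\Bigr]\le2e^{-L^2}+2Vq(1+q)^V=o(\gamma).$$

It therefore suffices to show that $\Pr[F_h(w,\eta)\ge\gamma/2]\le\frac12+o(1)$.

*The sample does not reveal the biases.* In the sample, the biases translate the combined vector of all the $\omega$'s by at most $b\sqrt{2Lm}=o(1)$. By (2), we may generate the sample with $v=\omega$. The function $F_h$ is left unchanged.

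The *transcript* consists of the learner's coins and the values $g,y,a,v,x$ for every example. It determines $h$. Given the transcript, $\eta$ has its original law and is independent of $w$. The $w_i$ also remain independent of each other, because the likelihood is a product over the variables.

Call the transcript *good* if every group satisfies the following conditions, where its examples are numbered $1,\dots,k$.

1. $k\le t$.
2. Every pattern in $\{-1,1\}^k$ occurs as $(a_{1,\ell},\dots,a_{k,\ell})$ for some $\ell$.
3. The $k\times L$ matrix $\Omega$ formed by the last $L$ coordinates of $v_1,\dots,v_k$ satisfies $\Omega\Omega^{\mathsf T}\succeq I$.

The third condition holds if each entry of $\Omega\Omega^{\mathsf T}$ is within $L/(20t)$ of its mean. By union bounds and Hoeffding's inequality, the transcript fails to be good with probability at most

$$mL^{-t}+n2^te^{-2^t}+2nt^2e^{-L/(800t^2)}=o(1).$$

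Fix a good transcript. Suppose a variable takes the values $S\in\{-1,1\}^k$ in the examples of its group. Its conditional law is its original law reweighted by $\Lambda_S/Z_S$, where

$$\Lambda_S=\prod_{j=1}^k(1+S_js^{(j)}),\qquad Z_S=\mathrm E_0[\Lambda_S].$$

Here $s^{(j)}$ is its value of $s$ in example $j$, and $\mathrm E_0$ is expectation under the original law. We have $|\Lambda_S-1|\le2t\tau$ for an ordinary variable and $0\le\Lambda_S\le2^t$ for a special one. Hence $|Z_S-1|\le3t\tau$.

The next lemma is the reason for the markers. It shows that a tiny change in the bias cancels the mean dependence on the label of every variable at once.

**Lemma 10** *For each group $g$ there is a vector $u_g\in\mathbb R^{2L}$, determined by the transcript, such that $|u_g|\le L^{53}\lambda^2$ and*

$$\mathrm E\bigl[\lambda\zeta_i+\rho\langle\theta_i,u_g\rangle\bigm|\text{transcript}\bigr]=0\qquad\text{for all }i\in g .$$

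*If the group has no examples, then $u_g=0$.*

**Proof:** A group with no examples has $\mathrm E[\zeta_i]=0$, so assume $k\ge1$. Put $e_S=\mathrm E_0[\zeta\Lambda_S]$. By Gaussian integration by parts in $\zeta$, ordinary variables contribute at most $t\lambda(1+\tau)^t\le2t\lambda$ to $|e_S|$. Relevant and mirror variables have $\zeta=1$ and $\zeta=-1$ respectively, and their values $s^{(j)}$ differ by $2\lambda$. Together they contribute at most $\kappa t2^t\lambda\le t\lambda$. Markers have $\zeta=0$. Thus $|e_S|\le3t\lambda$.

We look for $u$ orthogonal to $v_1,\dots,v_k$. For an ordinary variable, $\langle\theta,u\rangle$ then has mean zero and is independent of $\Lambda_S$ under the original law. So only markers contribute to $\mathrm E_0[\langle\theta,u\rangle\Lambda_S]$. Let $\pi(S\mid\ell)$ be the value of $2^{-k}\Lambda_S$ for marker $\ell$, which is the probability that this marker takes the values $S$. The required equations are

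$$\sum_{\ell=1}^Lu_\ell\,\pi(S\mid\ell)=-2^{-k}\frac{L^2\lambda}\kappa\,e_S\qquad\text{for all }S\in\{-1,1\}^k.\tag{3}$$

The right-hand side has $\ell_1$ norm at most $3tL^{52}\lambda^2$.

Choose one $\ell$ for each pattern, as condition 2 allows, and set the other coordinates among $u_1,\dots,u_L$ to zero. Marker $\ell$ disagrees with $a_{j,\ell}$ with probability at most $2/L$. So (3) becomes a square system whose matrix is stochastic, with diagonal entries at least $1-2t/L\ge3/4$. This matrix is within $1/2$ of the identity in $\ell_1$ operator norm. Hence (3) has a solution $u'=(u_1,\dots,u_L)$ with $\|u'\|_1\le6tL^{52}\lambda^2$.

The last $L$ coordinates of $u$ do not appear in (3). By condition 3 they can be chosen to make $u$ orthogonal to every $v_j$, with Euclidean norm at most $2\sqrt t\,\|u'\|_1$. The bound on $|u|$ follows. ∎

At most $m$ of the $u_g$ are nonzero. By (2), replacing each $\eta_g$ by $\eta_g+u_g$ changes the law of $\eta$ by at most $2\sqrt m\,L^{53}\lambda^2/b=o(1)$. Moreover,

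$$F_h(w,\eta+u)=F_h(w',\eta),$$

where $w_i'$ is obtained from $w_i$ by adding $\rho\langle\theta_i,u_g\rangle/\lambda$ to its last coordinate. It now suffices to show that, given the transcript,

$$\Pr[F_h(w',\eta)\ge\gamma/2]\le\tfrac12+o(1).\tag{4}$$

Let $\bar w_i$ be the conditional mean of $w_i'$. By Lemma 10, its last coordinate is zero. We next show that $w_i'$ is a small unbiased perturbation of a Gaussian centered at $\bar w_i$.

**Lemma 11** *Let $\epsilon=L^{-10}$. We have $|\bar w_i|\le1$ and $\mathrm E|w_i'|^2\le2r$. For some $\sigma\in[\frac12,1]$, each $w_i'$ can be coupled with $z_i\sim N(\bar w_i,\sigma^2I)$ so that $\mathrm E[w_i'\mid z_i]=z_i$ and*

$$\mathrm E\bigl[|w_i'-z_i|^2\bigm|z_i\bigr]\le10\epsilon r\qquad\text{whenever }|z_i-\bar w_i|^2\le4r .$$

**Proof:** Omit the index $i$, and put $\epsilon_0=L^{-14}$. The ordinary part of the conditional law of $w$ has density between $1-\epsilon_0$ and $1+\epsilon_0$ with respect to $N(0,I)$. The special part has mass at most $6\kappa2^t$ and lies on vectors of length at most $2/\rho$. Thus $|\mathrm Ew|\le2\epsilon_0$ and $\mathrm E|w|^2\le(1+2\epsilon_0)r$.

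The linear map $w\mapsto w'$ has determinant 1. Both it and its inverse have norm at most $1+\rho|u_g|/\lambda\le1+\epsilon_0$. So $|\bar w|\le3\epsilon_0$ and $\mathrm E|w'|^2\le(1+5\epsilon_0)r$. Also, the ordinary part of the law of $w'$ has density at least

$$(1-\epsilon_0)(2\pi)^{-r/2}\exp\bigl(-(1+\epsilon_0)^2|z|^2/2\bigr)$$

at each point $z$.

Now $|z|^2\le(1+\epsilon_0)|z-\bar w|^2+10\epsilon_0$. With $\sigma_0^2=(1+\epsilon_0)^{-3}$, this density is therefore at least $1-O(r\epsilon_0)\ge1-\epsilon$ times the density of $N(\bar w,\sigma_0^2I)$. So the law of $w'$ is

$$(1-\epsilon)\,N(\bar w,\sigma_0^2I)+\epsilon\nu$$

for some probability law $\nu$. Comparing moments shows that $\nu$ has mean $\bar w$ and that

$$\epsilon\int|z-\bar w|^2\,d\nu\le(1+5\epsilon_0)r-(1-\epsilon)\sigma_0^2r\le2\epsilon r .$$

Put $\sigma=(1-\epsilon)\sigma_0$ and draw $z\sim N(\bar w,\sigma^2I)$. With probability $1-\epsilon$, set $w'=\bar w+(z-\bar w)/(1-\epsilon)$. Otherwise draw $w'$ independently from $\nu$. Then $w'$ has the correct law and $\mathrm E[w'\mid z]=z$. Its conditional mean squared distance from $z$ is at most $\frac\epsilon{1-\epsilon}|z-\bar w|^2+2\epsilon r$. ∎

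Use these couplings independently for all $i$, and independently of $\eta$.

**Lemma 12** *The probability that $F_h(w',\eta)\ge\gamma/2$ and $F_h(z,\eta)\le0$ is $o(1)$.*

**Proof:** Fix $\eta$ and write $F=F_h(\cdot,\eta)$. Let $f$ consist of the terms of degree at most $d=4L$ in the expansion of $F$ about $\bar w$.

We first compare $f$ with $F$. For fixed $g$ and $\xi$, put $\bar s_i=\langle\bar w_i,\xi\rangle$ and write

$$h_g(s)=\sum_Jc_J\prod_{i\in J}(s_i-\bar s_i).$$

Evaluating at independent signs with means $\bar s_i$ shows that $\sum_Jc_J^2\prod_{i\in J}(1-\bar s_i^2)\le1$. Both $\langle w_i',\xi\rangle$ and $\langle z_i,\xi\rangle$ have mean $\bar s_i$ and variance at most $2r|\xi|^2\le(1-\bar s_i^2)/2$. So in both cases the sum of the terms with $|J|>d$ has mean square at most $2^{-d}$. Averaging over $g$ and $\xi$ gives $\mathrm E[(F-f)^2]\le2^{-d}=o(\gamma^2)$. Hence $|F-f|\le\gamma/10$ at both $w'$ and $z$, with probability $1-o(1)$.

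Next apply Lemma 2 with $\beta=1/L$, after translating and rescaling. With probability $1-1/L$,

$$\|\nabla^kf(z)\|\le(CL^4)^k\,|f(z)|\qquad\text{for all }k\ge1,$$

where $C$ is an absolute constant. By the chi-square tail bound, $|z_i-\bar w_i|^2\le4r$ for all $i$ except with probability $ne^{-r/2}=o(1)$.

Condition on a $z$ with both properties. The differences $w_i'-z_i$ are independent with mean zero, and $f$ is affine in each block of variables. So the terms in the expansion of $f(w')$ about $z$ that involve different sets of blocks are orthogonal. By Lemma 11,

$$\mathrm E\bigl[(f(w')-f(z))^2\bigm|z\bigr]\le\sum_{k\ge1}(10\epsilon r)^k\|\nabla^kf(z)\|^2=O(1/L)\,f(z)^2 .$$

Thus $|f(w')-f(z)|\le|f(z)|/2$ with probability $1-o(1)$.

When all these events occur, $F(w')\ge\gamma/2$ implies $f(w')\ge2\gamma/5$. This gives $f(z)\ge4\gamma/15$, and so $F(z)>0$. ∎

To finish the proof of Theorem 9, negate $\eta$ and the last coordinate of every $z_i$. This preserves the joint law of $(z,\eta)$, because those coordinates are centered. Its effect on each $\langle z_i,\xi\rangle$ is the same as that of negating $y$, so it negates $F_h(z,\eta)$. Hence $\Pr[F_h(z,\eta)>0]\le1/2$. Together with Lemma 12, this proves (4). ∎

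Some lower limit on $\gamma$ is unavoidable in Theorem 9, since memorizing one example gives advantage $\delta2^{-n}$ with confidence $1-\delta$. We can now collect our bounds.

**Theorem 13** *Fix $0<\delta<1/2$, and let $m(n,\gamma)$ be the number of examples required to obtain advantage $\gamma$ for monomials with confidence $1-\delta$. The following hold both for deterministic and for randomized hypotheses.*

1. *If $n^{-2/3}\le\gamma\le1/2$, then $m(n,\gamma)=\Theta(n\sqrt\gamma)$.*
2. *If $\exp(-n^{o(1)})\le\gamma\le n^{-2/3}$, then $n^{2/3-o(1)}\le m(n,\gamma)\le O(n^{2/3})$.*

*In particular, the weak sample complexity of monomials lies between $n^{2/3}/2^{O(\sqrt{\log n})}$ and $O(n^{2/3})$.*

**Proof:** For the upper bounds, apply Theorem 4 with $m$ a large constant multiple of $n^{2/3}+n\sqrt\gamma$. If this exceeds $n$, use strong learning instead. The lower bounds in part 2 and in the last sentence follow from Theorem 9.

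For the lower bound in part 1, suppose $m\le\alpha n\sqrt\gamma$. By Theorem 7 and Markov's inequality, the probability of advantage at least $\gamma$ is

$$O\!\left(\frac{m^4}{n^4\gamma^2}+\frac m{n^2\gamma^2}\right)=O(\alpha^4+\alpha).$$

This is below $1/2$ for a small enough constant $\alpha$. ∎

## 8 Decision Lists Need a Nearly Linear Sample

A *decision list* tests a sequence of literals and outputs the label attached to the first one satisfied, or a default label if there is none. Decision lists include the monomials and also have dimension $\Theta(n)$. We show that neither Theorem 3 nor Theorem 4 extends to them.

**Theorem 14** *Let $t=\lceil\sqrt{\log_2n}\,\rceil$, and fix a polynomial $p$. For every algorithm using $m\le n/16^t$ examples, there are a decision list and a distribution for which $\Pr[\mathrm{adv}(h)\ge1/p(n)]=o(1)$.*

**Proof:** Let $c_0$ be the decision list on $s$ variables that is positive exactly when the largest index of a variable equal to 1 is odd. It is negative on the zero vector. Beigel [3] proved that if an integer polynomial of degree $k$ has the sign of $c_0$ on all of $\{0,1\}^s$, then the absolute values of its coefficients sum to $2^{\Omega(s/k^2)}$.

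Take $k=\lceil(\log_2n)^2\rceil$ and $s=k^4$. We claim that some distribution $Q$ has $|\mathrm E_Q[c_0\chi]|\le2^{-k}$ for every parity $\chi$ of at most $k$ variables. Otherwise the minimax theorem gives a combination $f$ of these parities with $c_0f\ge1$ everywhere and coefficients of total absolute value at most $2^k$. Multiply $f$ by $(s+1)^k$, round its coefficients, and rewrite it in the $0/1$ variables. The result has the sign of $c_0$ and total weight $2^{O(k\log k)}$. For large $n$ this contradicts Beigel's bound of $2^{\Omega(k^2)}$.

Fix $G=\lfloor n/V\rfloor$ disjoint groups of $V=2^{t+1}s^2$ variables. In each group, place a copy of $c_0$ on a uniformly random sequence of $s$ distinct *hidden* variables. The target is the concatenation of these lists, with a negative default. To draw an instance, choose a group uniformly, set its hidden variables according to $Q$, and set its other variables by fair coins. All remaining variables are 0.

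Consider at most $t$ examples from one group, and expand their joint law in parities. A parity is specified by a set of variables in each example and a set of labels. Suppose it involves $q$ distinct variables and at least one label. Given the hidden positions, its mean is zero unless all $q$ variables are hidden, which has probability at most $(s/V)^q$. In that case its mean is a product over the examples, and if $q\le k$ one factor has absolute value at most $2^{-k}$.

There are at most $2^t(2^tV)^q$ such parities for each $q$, and $2^ts^2/V=1/2$. So the squares of their means sum to at most

$$2^t\Bigl(4^{-k}\sum_{q\le k}2^{-q}+\sum_{q>k}2^{-q}\Bigr)\le2^{t+1-k}.$$

Replacing the labels by fair coins sets these means to zero and preserves all the others. By Parseval's identity, it changes the law by at most $2^{(t+1-k)/2}=n^{-\omega(1)}$.

For large $n$ we have $m/G\le4^{-t}$. So some group receives more than $t-2$ examples with probability at most $G\,4^{-t(t-1)}=o(1)$. Condition on an assignment of examples to groups for which this does not happen, and add two test examples $(x,y)$ and $(x',y')$. Summing over the groups, all $m+2$ labels may be replaced by fair coins at a cost of $n^{-\omega(1)}$. Hence

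$$\mathrm E[\mathrm{adv}(h)^2]=\mathrm E[h(x)h(x')yy']\le n^{-\omega(1)}.$$

Markov's inequality and averaging over the hidden positions complete the proof. ∎

## 9 Toward the Exponents of Other Classes

Goldman, Kearns and Schapire asked for a combinatorial characterization of weak sample complexity. They proposed a sufficient condition for hardness, *unapproximability*, which says that no hypothesis weakly approximates almost all the concepts consistent with a small sample, under the uniform distribution. Monomials fail this condition already for one negative example. The constant negative hypothesis has accuracy at least $3/4$ on all but $O(n)$ of the exponentially many consistent monomials. So by Theorem 9 the condition is not necessary for a polynomial lower bound. Theorems 3 and 9 also show that any characterization must distinguish $\delta<1/2$ from $\delta>1/2$.

Two quantitative questions remain open. For inverse polynomial $\gamma<n^{-2/3}$, our bounds differ by a factor of $2^{O(\sqrt{\log n})}$, and we do not know the exact order. Also, for fixed $k$, a $k$-CNF formula is a monomial over $O(n^k)$ clauses, so Theorem 4 weakly learns this class from $O(n^{2k/3})$ examples. Our lower bound sets the variables independently, which cannot be done with clauses, and we do not know whether $2k/3$ is the right exponent for $k\ge2$.
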